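\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\bP}{\bar\Phi}
\newcommand{\tO}{\tilde O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\sech}{sech}

\title{\textbf{Flexible consumption under a minimum guarantee:
long-horizon asymptotics in jump-diffusion markets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a retiree who has a target and an almost sure guarantee for the final annuity, a borrowing limit, and a consumption rate in $[C_2,C_1]$ with $0<C_2<C_1$. Returns form a L\'evy process with a nondegenerate Brownian part, and an exponential-utility investor holds every asset. Losses are of quadratic order and penalize only shortfalls, and the force of mortality is constant. As the annuitization time $T$ tends to infinity, we find the minimal loss up to a factor $1+o(1)$, in a form that is explicit apart from one constant. We also find the initial investment of every asymptotically optimal strategy. At zero interest, for deficits of at least $1/T$ and wealth far above the safety level, the retiree replicates a short position in Bachelier puts, whose size is proportional to $C_1-C_2$. At a positive interest rate $r$ below an explicit threshold, for vanishing deficits of order at least $e^{-rT}$, she invests a fixed multiple of her deficit. It follows that any range of consumption, however narrow, improves on fixed consumption by a superpolynomial factor in $T$ if $r=0$, and by an exponential factor if $r>0$.
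\end{abstract}

\section{\textbf{Introduction}}
This work concerns the years between retirement and the purchase of an annuity at a fixed date $T$. The retiree aims at a consumption rate $C_1$ and a terminal fund $F$. She may cut consumption, but not below $C_2$, and the terminal fund must be at least $S$ with probability one. This is the model of Dadashi \cite{D}, who treats a Brownian market by a dual transformation and by finite differences. In his simulations, a narrow range of consumption already gives much better final annuities than a fixed rate, and a wider range adds little. He proposes jump-diffusion markets as the next problem. In such markets the dual equation is no longer linear, and no closed form is available.

We solve the jump-diffusion problem asymptotically for long horizons, and obtain a precise version of the effect seen in those simulations. We assume a nondegenerate Brownian part, a constant force of mortality $\nu$, and one-sided losses of quadratic order. We also assume that the portfolio $\xi$ of an investor with unit absolute risk aversion is long in every asset. Let $I$ be the entropy rate of the minimal entropy martingale measure, and let $v$ be the variance rate of the gains of $\xi$ under that measure. The \emph{deficit} $\delta$ is the extra capital that would let the retiree meet both targets without risk.

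Suppose first that the interest rate is zero. Put $\alpha=(C_1-C_2)/(I+\nu)$, and write the deficit as the Bachelier price of $\alpha$ puts,
\[
\delta=\alpha\sqrt{vT}\,\bigl(\varphi(k)-k\Phi(-k)\bigr),
\]
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. We show that the optimal investment is asymptotically the corresponding delta, $\alpha\Phi(-k)\,\xi$. This holds for all deficits $\delta\ge1/T$, provided the distance to the safety level tends to infinity. The formula does not involve the loss functions, the guarantee level or the borrowing limit. For a positive interest rate $r$ below an explicit threshold, and for vanishing deficits of order at least $e^{-rT}$, the minimal loss is instead a power $q_*>2$ of the deficit, and the investment is proportional to the deficit. The minimal loss is given in Theorem \ref{main} and the strategies in Theorem \ref{turn}.

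Corollary \ref{gain} draws the consequence for the range of consumption. Take an initial fund that is short of the target but sufficient for fixed consumption, and measure the loss at time $T$. With $C_2=C_1$ the loss is at least $\exp(-IT-O(\sqrt T))$. With any $C_2<C_1$ it is $\exp(-IT-(1+o(1))\sqrt{vT\log T})$ if $r=0$, and it decays at an exponential rate strictly larger than $I$ if $r>0$. The width of the range does not appear in these rates.

The target-based approach to decumulation was developed by Gerrard et al.\ \cite{GHV1,GHV2}. Di Giacinto et al.\ \cite{DFGV} add the guarantee, with fixed consumption in a Brownian market. With fixed consumption and a terminal loss only, the problem is one of shortfall minimization. Browne \cite{B2} and F\"ollmer and Leukert \cite{FL} relate such problems to digital options and to hypothesis testing. Our lower bound for that case is the usual converse argument in Stein's lemma; see Forr\'e \cite{Fo} for related error exponents of betting strategies.

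The closest asymptotic results come from ruin theory. Browne \cite{B1} connects ruin minimization with exponential utility. Gaier et al.\ \cite{GGS} and Hipp and Schmidli \cite{HS} prove Lundberg bounds and Cram\'er--Lundberg asymptotics for an insurer who invests in a Brownian stock. Our Proposition \ref{const} is a result of that type, and our portfolio tends to a constant amount, as in those papers, when $k\to-\infty$. In a Brownian market, our portfolio for $r>0$ is the one by which Young \cite{Y} minimizes the probability of lifetime ruin. These papers treat infinite horizons. In the classical turnpike theorems \cite{CH,GKRX}, the limit portfolio inherits its exponent from the utility function, which is not the case here. We know of no earlier long-horizon asymptotics for a guarantee combined with a range of consumption in an incomplete market.

The proof uses explicit sub- and supersolutions and needs no regularity of the value function. At zero interest they are built for the capital required to reach a given loss, an inversion familiar from Bouchard et al.\ \cite{BET}. They are then matched with the value function near the safety level. Its behavior there is found by Wiener's Tauberian theorem, a tool used in renewal theory by Karlin \cite{Ka}.

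Sections 2 and 3 describe the market and the control problem. Section 4 constructs the sub- and supersolutions, and Section 5 proves the main theorems. Section 6 compares fixed and flexible consumption. One computation is deferred to the Appendix.

\section{\textbf{The Market Model}}
There is a riskless asset with rate $r\ge0$, and there are $n$ risky assets with
\[
dP^i_t=P^i_{t-}(r\,dt+dR^i_t).
\]
Here $R$ is a L\'evy process with triplet $(\mu,\Sigma,\Pi)$ and jumps in $(-1,\infty)^n$. We use its augmented natural filtration. For a function $\phi$ of the jump size $w$, put
\[
\cG[\phi]=\mu\cdot\nabla\phi(0)+\tfrac12\operatorname{tr}(\Sigma\nabla^2\phi(0))
+\int\bigl(\phi(w)-\phi(0)-1_{|w|\le1}w\cdot\nabla\phi(0)\bigr)\Pi(dw).
\]
The function $K(\eta)=\cG[e^{-\eta\cdot w}]=\log\E e^{-\eta\cdot R_1}$ is finite on $\Real^n_+$. We assume throughout that
\begin{equation}\label{A1}
\Sigma\text{ is positive definite, and }\nabla K(\xi)=0\text{ for some }\xi\in(0,\infty)^n.
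\end{equation}
For one asset, the second condition just means a positive risk premium. No other restriction is placed on $\Pi$.

Let $I=-K(\xi)>0$ and $Y=\xi\cdot R$. The density process $e^{-Y_t+It}$ defines the minimal entropy martingale measure $Q$; see \cite{FM}. Under $Q$, the process $R$ is a L\'evy martingale with jump measure $\Pi_Q(dw)=e^{-\xi\cdot w}\Pi(dw)$ and covariance $\Gamma=\nabla^2K(\xi)$. Set
\begin{gather}
v=\xi^\top\Gamma\xi,\qquad m_i=\int(\xi\cdot w)^i\,\Pi_Q(dw),\qquad
\mathbf m=\int w\,(\xi\cdot w)^2\,\Pi_Q(dw),\nonumber\\
\chi=\frac{m_3}{v},\qquad
\gamma=1-\frac{m_4-\mathbf m^\top\Gamma^{-1}\mathbf m}{4v}.\label{gamma}
\end{gather}
In a Brownian market with Sharpe ratio $\beta$, we have $I=\beta^2/2$, $v=\beta^2$, $\chi=0$ and $\gamma=1$.

For positive interest rates we also need $K_q(\eta)=\cG[(1-\eta\cdot w/q)_+^q]$, $q\ge2$. We write $K_\infty=K$.

\begin{prop}\label{Kq}
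For $2\le q<q'\le\infty$ and $\eta\in\Real^n_+$,
\begin{equation}\label{mono}
K_q(\eta)\le K_{q'}(\eta)-\tfrac12(1/q-1/q')\,\eta^\top\Sigma\eta .
\end{equation}
Each $K_q$ has a unique minimizer $\eta_q$ on $\Real^n_+$. These minimizers are bounded and bounded away from zero. The function $\Lambda(q)=-K_q(\eta_q)$ is continuous, strictly decreasing and larger than $I$ on $[2,\infty)$.
\end{prop}
\begin{proof}
The function $u\mapsto(1-u/q)_+^q$ is convex and increases with $q$ to $e^{-u}$. At zero it has value $1$, slope $-1$ and second derivative $1-1/q$. This gives (\ref{mono}), the strict convexity of $K_q$, and
\[
K_q(\eta)\ge K_2(\eta)\ge\tfrac14\eta^\top\Sigma\eta-C(1+|\eta|).
\]
Moreover, $K_q(\eta)$ is jointly continuous, $K_2(0)=0$ and $K_2(\eta_q)\le-I$. The claims follow.
\end{proof}

\section{\textbf{Optimal Control Problem}}
Fix $0<C_2<C_1$, $0<S<F$ and $L>0$. Write $\Delta=C_1-C_2$ and $b=F-S$. The controls are the amounts $\theta_t\in\Real^n_+$ held in the risky assets and the \emph{cut} $a_t\in[0,\Delta]$, so that consumption is $C_1-a_t$. The fund follows
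\[
dX_t=(rX_t-C_1+a_t)\,dt+\theta_t\cdot dR_t .
\]
The target function and the safety level solve $F'(t)=rF(t)-C_1$ and $S'(t)=rS(t)-C_2$, with $F(T)=F$ and $S(T)=S$. A predictable strategy is admissible if
\[
|\theta_t|_1\le LX_{t-},\qquad X_t\ge S(t),\qquad 0\le t\le T.
\]
The second condition is the running form of the guarantee $X_T\ge S$. Our state variable is the deficit $D_t=F(t)-X_t$, which satisfies
\[
dD_t=(rD_t-a_t)\,dt-\theta_t\cdot dR_t .
\]

Let $\nu>0$ be the force of mortality and let $\rho=r+\nu$. The loss of a strategy is
\[
\mathcal J=\E\Bigl[\int_0^Te^{-\rho t}f(a_t)\,dt+e^{-\rho T}\ell(D_T)\Bigr].
\]
We assume throughout that $f$ is Borel, that $\ell$ is nondecreasing, and that for some $\kappa>0$
\begin{equation}\label{A2}
\kappa a^2\le f(a)\le a^2/\kappa,\qquad \kappa\delta_+^2\le\ell(\delta)\le\delta_+^2/\kappa .
\end{equation}
This includes the loss of \cite{D} below the target. A jump may carry the fund above the target, and we do not penalize that.

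Let $V(\tau,\delta)$ be the infimum of the loss when the time to go is $\tau$ and the deficit is $\delta$. It is defined on the \emph{feasible} states, those with $\delta\le F(T-\tau)-S(T-\tau)$. Inequalities involving $V$ always refer to such states.

\begin{prop}\label{basic}
(i) $V$ is nondecreasing in $\delta$, vanishes for $\delta\le0$, and is at most $B=\sup f/\rho+\ell(b)$.

(ii) For each $\tau$ there is $c(\tau)>0$ with $V(\tau,\delta)\ge c(\tau)\delta_+^2$.

(iii) At a stopping time, the conditional remaining loss of an admissible strategy is at least the value of $V$ at the current state.

(iv) Let $\eps>0$. From a deterministic time, one can continue with a loss of at most $V+\eps$. From a stopping time, one can continue with a loss of at most $\phi+\eps$, if $\phi\ge V$ is continuous on an open set of feasible states that contains the current state.
\end{prop}
\begin{proof}
A richer retiree can copy the controls of a poorer one. The strategy $(\theta,a)=(0,0)$ has no loss if $\delta\le0$. The strategy $(0,\Delta)$, which we call \emph{giving up}, is always admissible. This proves (i).

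Discounted gains are local $Q$-martingales bounded from below. Hence
\begin{equation}\label{budget}
\delta\le\E_Q\Bigl[\int_0^\tau e^{-rt}a_t\,dt+e^{-r\tau}D_\tau\Bigr].
\end{equation}
The density of $Q$ is square integrable because $K(2\xi)<\infty$. So (ii) follows from the Cauchy--Schwarz inequality.

Part (iii) is the usual conditioning argument for independent increments; see \cite{BT}. For (iv) at a deterministic time, round the deficit up to a nearby point of a countable dense set. We take this set to contain the largest feasible deficit and the discontinuities of the monotone function $V(\tau,\cdot)$. Then use a nearly optimal strategy for that point. At a stopping time, first wait with $\theta=0$ and $a=0$ for a nearby rational time to go.
\end{proof}

We treat two cases. In each we define a coordinate $y$ that decreases with the deficit, a profile $U^0$, and the families $(\delta_T)$ of initial deficits that we call \emph{regular}.

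\medskip\noindent
\textbf{Case Z: $r=0$.} Let $J=I+\nu$ and $\alpha=\Delta/J$. Write $\bP=1-\Phi$ and $H(k)=\varphi(k)-k\bP(k)=\int_k^\infty\bP$. For $\delta>0$, define $k=k(\tau,\delta)$ by
\begin{equation}\label{k}
\delta=\alpha\sqrt{v\tau}\,H(k).
\end{equation}
Put $y=J\tau+(b-\delta)/\alpha$, which is the distance to the safety level in units of $\alpha$, and
\begin{equation}\label{U0}
U^0(\tau,\delta)=\bP(k)^{\gamma}
\exp\Bigl\{-J\tau-\frac b\alpha-k\sqrt{v\tau}+\frac\chi6\,\frac{k\varphi(k)}{\bP(k)}\Bigr\}.
\end{equation}
A family is regular if $\delta_T\ge1/T$ and $\Delta T-\delta_T\to\infty$.

\medskip\noindent
\textbf{Case P: $0<r<\nu+\Lambda(2)$.} By Proposition \ref{Kq}, there is a unique $q_*>2$ with
\begin{equation}\label{qstar}
rq_*=\rho+\Lambda(q_*).
\end{equation}
Write $\eta_*=\eta_{q_*}$. Put $y=-q_*\log\delta$, with $y=+\infty$ for $\delta\le0$, and $U^0=\delta^{q_*}$. A family is regular if $\delta_T\to0$ and $\liminf e^{rT}\delta_T>0$.

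\medskip
In both cases, $y$ is bounded from below on the feasible states, and $y\to\infty$ along regular families.

\section{\textbf{The HJB Equation}}
The equation of the problem is $\inf_{\theta,a}\{\cA^\theta V-aV_\delta+f(a)\}=0$, where
\[
\cA^\theta U=-U_\tau+r\delta U_\delta-\rho U+\cG[U(\tau,\delta-\theta\cdot w)].
\]
We use it only through sub- and supersolutions. The constants $j,y_*,A_1>0$ and $\vartheta\in(1,2)$ below depend only on the data of the problem. We take $y_*$ so large that all states with $y\ge y_*-j-1$ are feasible.

An \emph{upper barrier from $\tau_1$} is a Borel function $U\ge0$ on $[\tau_1,\infty)\times\Real$ that is nondecreasing in $\delta$, and positive and $C^{1,2}$ where $\delta>0$. It comes with a feedback $\hat\theta\ge0$ that is Lipschitz in $\delta$. Where $\delta>0$ and $y\ge y_*$, we require that $\cA^{\hat\theta}U\le0$, that $\hat\theta$ obeys the borrowing limit, and that a jump lowers $y$ by at most $j$.

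A \emph{lower barrier from $\tau_1$ with tolerance $\eps\in(0,1)$} is a $C^{1,2}$ function $U\ge0$ on $[\tau_1,\infty)\times\Real$ that is convex in $\delta$ and vanishes for $\delta\le0$. At each feasible state with $\delta>0$ we require:
\begin{itemize}
\item[(L1)] $U\le(1+\eps)e^{-y}$ and $U_\delta^2\le A_1U^\vartheta$, and $U\le\eps\delta^2$ if $\tau=\tau_1$;
\item[(L2)] $\cA^\theta\tilde U\ge0$ for all $\theta\in\Real^n_+$, whenever $\tilde U$ is convex in $\delta$ and agrees with $U$ at all states whose coordinate is at least $y-j$.
\end{itemize}

A barrier is \emph{sharp} if $U/U^0\to1$ along every regular family, and $e^yU\to1$ as $\tau\to\infty$, uniformly for bounded $y$.

\begin{prop}\label{bar}
In Cases Z and P the following hold, with inequalities understood on feasible states with $\delta>0$.

(i) There is a sharp upper barrier $U^+$ from some $\tau_0$ such that $V/U^+$ is bounded at $\tau=\tau_0$.

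(ii) For every $A>0$ and all large $\tau_1$, there is a sharp upper barrier from $\tau_1$ that is at least $U^+$ everywhere and at least $AU^+$ at $\tau=\tau_1$.

(iii) For every $\tau_1$ and every tolerance, there is a sharp lower barrier from $\tau_1$.
\end{prop}
The two cases are proved in the next two subsections.

\subsection{Zero interest rate}
We describe each barrier through its inverse $z$, which gives $x=-\delta/\alpha$ as a function of a logarithmic loss level $\psi$. Primes on $z$ denote derivatives in $\psi$. Lemma \ref{exp} will show that, in the time scale $s\approx v\tau$, the HJB equation is close to $\cE=0$, where
\[
\cE=z_s-\tfrac12z''-\tfrac\chi6z'''+\tfrac\gamma2\,(z'')^2/z'.
\]
The leading term of our solution is a Bachelier price. The next term is
\[
g(\zeta)=\tfrac\chi6\zeta\varphi(\zeta)+\gamma\bP(\zeta)\log\bP(\zeta).
\]
Since $g'/\varphi=\frac\chi6(1-\zeta^2)-\gamma(1+\log\bP)$, we have
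\begin{equation}\label{ode}
g''+\zeta g'=-\tfrac\chi3\zeta\varphi+\gamma\varphi^2/\bP .
\end{equation}
For parameters $M,M_1\ge0$, with $M=0$ for the lower sign, let $\zeta=(\psi\mp s^{-1/4})/\sqrt s$ and
\begin{align}
z^\pm(s,\psi)={}&-\sqrt s\,H(\zeta)+g(\zeta)\pm(1+M)s^{-4}\sech\zeta\nonumber\\
&+M\bigl[\bP(\zeta)-\bP(\zeta+M_1/\sqrt s)\bigr].\label{z}
\end{align}
Put
\[
p_0=\bP(\zeta),\qquad p_1=(1+M)s^{-9/2}\sech\zeta,\qquad W=p_0+p_1.
\]
We consider $z^-$ on the whole line, and $z^+$ on the set $\{p_0>4p_1\}$. The function $\bP\cosh$ is decreasing, so this set is a half-line $\{\zeta<\zeta_*\}$, and $\zeta_*\sim3\sqrt{\log s}$. The symbol $\tO$ denotes a bound up to a power of $\log s$.

\begin{lem}\label{zlem}
There is $s_0(M)$ such that the following hold for $s\ge s_0(M)$, uniformly in $\psi$ and $M_1$.

(a) $W/2\le z'\le2W$, and $z^{(i+1)}/z'=\tO(s^{-i/2})$ for $i=1,2,3$.

(b) $\pm\cE\ge\frac15s^{-5/4}z'$.

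(c) $z^-$ maps $\Real$ onto $(-\infty,0)$. The function $z^+$ increases from $-\infty$ and becomes positive at a distance of at least $s^{1/4}$ from the end of its domain.
\end{lem}
\begin{proof}
Consider $\varphi^2/\bP$ and any fixed derivative of $\bP$, of $g$, or of $\bP(\cdot+t)$ with $t\ge0$. Each is bounded by $C(1+\zeta_+)^Cp_0$, uniformly in $t$. This bound is $\tO(p_0)$ for $\zeta\le\log s$, and it is at most $p_1$ for $\zeta>\log s$. So it is always $\tO(W)$. With $e=s^{-1/2}W+p_1$, differentiation gives
\begin{align*}
z'&=p_0\mp p_1\tanh\zeta+\tO(s^{-1/2}W),&
z''&=s^{-1/2}\bigl(-\varphi+\tO(e)\bigr),\\
z'''&=s^{-1}\bigl(\zeta\varphi+\tO(e)\bigr),&
z''''&=\tO(s^{-3/2}W).
\end{align*}
For $z^+$ we have $p_1<W/5$. For $z^-$ we have $p_1=o(p_0)$ when $\zeta\le1$, and $\tanh\zeta>3/4$ when $\zeta\ge1$. This proves (a). Next,
\[
\frac{\varphi^2}{z'}-\frac{\varphi^2}{p_0}=\frac{\varphi^2}{p_0}\cdot\frac{p_0-z'}{z'}=\tO(e),
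\qquad\text{so}\qquad
\frac{(z'')^2}{z'}=\frac1s\Bigl(\frac{\varphi^2}{\bP}+\tO(e)\Bigr).
\]

Apply $\partial_s-\frac12\partial_\psi^2$ to (\ref{z}). The shift $\mp s^{-1/4}$ contributes $\pm\frac14s^{-5/4}z'$. Apart from this shift, the first and last terms solve the heat equation. The second term contributes $-(g''+\zeta g')/(2s)$, and the third contributes
\[
\pm s^{-1/2}p_1\bigl(\tfrac12\zeta\tanh\zeta-\tfrac92+\sech^2\zeta\bigr).
\]
By (\ref{ode}), the terms of order $1/s$ in $\cE$ cancel. We are left with
\[
\pm\cE\ge\tfrac14s^{-5/4}z'+s^{-1/2}p_1\bigl(\tfrac12|\zeta|-5\bigr)-\tO(s^{-3/2}W+s^{-1}p_1).
\]
For $|\zeta|\ge12$, the middle term absorbs $\tO(s^{-1}p_1)$. For $|\zeta|\le12$, we have $p_1=O(s^{-9/2}W)$. This proves (b).

The limits in (c) are clear from (\ref{z}). At $\zeta=\zeta_*-1/\zeta_*$ we have $p_0\le Cp_1$, $H\le p_0/\zeta$ and $|g|\le C\zeta^2p_0$. So $z^+\ge\sqrt s\,(p_1-H)-|g|>0$ there. The distance of this point from the end of the domain is $\sqrt s/\zeta_*\ge s^{1/4}$.
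\end{proof}

Let $\Psi(s,\cdot)$ be the inverse of $z(s,\cdot)$, set equal to $+\infty$ above the range of $z$. With $s=v\tau+\text{const}$, define
\begin{equation}\label{Uz}
U(\tau,\delta)=\exp\bigl\{-J\tau-b/\alpha-\Psi(s,-\delta/\alpha)\bigr\}.
\end{equation}
For $\delta>0$ we have
\begin{equation}\label{der}
U/U_\delta=\alpha z',\qquad UU_{\delta\delta}/U_\delta^2=1+z''/z'\ge\tfrac13 .
\end{equation}

\begin{lem}\label{exp}
There is a closed ball $\mathcal B\subset(0,\infty)^n$ centered at $\xi$, depending only on the market, with the following property. For $\delta>0$ put
\[
\cH(\eta)=\frac{\cA^{\alpha z'\eta}U}{U},\qquad
\hat\eta=\xi-\frac{z''}{z'}\bigl(\xi-\tfrac12\Gamma^{-1}\mathbf m\bigr).
\]
Then there are $c,C>0$ such that, for large $s$ and $\eta\in\mathcal B$, uniformly in $\delta$ and $M_1$,
\[
c|\eta-\hat\eta|^2-\tO(s^{-3/2})\le\cH(\eta)+v\cE/z'\le C|\eta-\hat\eta|^2+\tO(s^{-3/2}).
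\]
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bar} in Case Z]
Let $j=3\max_{\mathcal B}|\eta|_1$. Since $z'\le3$, a jump under an investment $\alpha z'\eta$ with $\eta\in\mathcal B$ lowers $y$ by at most $j$.

\emph{Sharpness.} Fix the parameters of the barrier, and let $\delta\ge1/\tau$ be feasible. For large $\tau$, (\ref{k}) gives $k\le2\sqrt{\log\tau}$ and $\bP(k)\ge\tau^{-2}$. Put
\[
\psi_0=k\sqrt{v\tau}-g(k)/\bP(k).
\]
The last term is $\tO(1)$. The function $\sqrt sH(\psi/\sqrt s)$ has derivative $-\bP$ in $\psi$ and $\varphi/(2\sqrt s)$ in $s$. So Taylor's formula gives
\[
z(s,\psi_0)=-\delta/\alpha+O(s^{-1/4})\bP(k).
\]
Within a bounded distance of $\psi_0$ we have $z'\sim\bP(k)$. Hence $\Psi=\psi_0+o(1)$ uniformly, which says that $U/U^0\to1$. If $y$ is bounded, then $k$ is of order $-\sqrt\tau$. The identity
\begin{equation}\label{parity}
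H(-k)-H(k)=k
\end{equation}
then gives $\psi_0=-\delta/\alpha+o(1)$, that is, $e^yU\to1$.

\emph{Upper barriers.} Use $z^+$ with $s=v\tau$ and $\hat\theta=\alpha z'\hat\eta$. Lemmas \ref{zlem} and \ref{exp} give $\cA^{\hat\theta}U\le0$ for large $\tau$. The feedback is Lipschitz by Lemma \ref{zlem}(a). It obeys the borrowing limit once $L(S+C_2\tau)\ge\alpha j$.

For (i), take $M=0$ and call the resulting function $z_0$. By Lemma \ref{zlem}(c), $U^+(\tau_0,\cdot)$ is bounded away from zero on $\delta>0$, while $V\le B$.

For (ii), choose $M>0$ with $e^{M/8}\ge A$, take $M_1=3J\tau_1$, and call the resulting function $z_M$. Since $z_M\ge z_0$, the new barrier is at least $U^+$. Now let $\tau=\tau_1$ be large. The feasible states correspond to $\psi\ge-2J\tau_1$, where $\bP(\zeta+M_1/\sqrt s)\le\frac12\bP(\zeta)$. Lemma \ref{zlem}(a) then yields
\[
z_M(\psi)\ge z_0(\psi)+\tfrac M4z_0'(\psi)\ge z_0(\psi+M/8).
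\]
So the new barrier is at least $e^{M/8}U^+$ at $\tau_1$.

\emph{Lower barriers.} Use $z^-$ with $s=s_1+v(\tau-\tau_1)$, where $s_1$ will be large. For $\zeta\ge1$,
\begin{equation}\label{tail}
U\le Ce^{-\sqrt s\,\zeta},\qquad z'\ge\tfrac12s^{-9/2}e^{-\zeta}.
\end{equation}
Hence $U$, $U_\tau$, $U_\delta$ and $U_{\delta\delta}$ tend to zero as $\delta\downarrow0$. So $U$ is $C^{1,2}$, and it is convex by (\ref{der}).

The function $g$ is bounded and tends to zero at $-\infty$. By (\ref{parity}), we therefore have $z^-\le\psi+o(1)$ uniformly as $s\to\infty$. This gives $U\le(1+\eps)e^{-y}$ for large $s_1$. On the feasible states, $U^{1/2}/(z')^2$ is bounded by a constant independent of $s_1$ and $\tau_1$. Indeed, we use (\ref{tail}) if $\zeta\ge1$, and $z'\ge\bP(1)/2$ otherwise. This gives the second part of (L1), with $\vartheta=3/2$. Finally,
\[
\delta/\alpha=\int_\psi^\infty z'\ge\tfrac12\sqrt s\,H(\zeta)+\tfrac12s^{-4}e^{-\zeta_+}.
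\]
At $\tau_1$ the feasible deficits are bounded. So for large $s_1$ they have $\zeta\ge1$, and $U/\delta^2\le Cs_1^8e^{2-\sqrt{s_1}}\le\eps$.

For (L2), replacing $U$ by $\tilde U$ does not change $\cH$ on $\mathcal B$, and $\cH$ is convex on $\Real^n_+$. By Lemmas \ref{zlem} and \ref{exp}, $\cH$ is nonnegative on $\mathcal B$, and it exceeds $\cH(\hat\eta)$ on $\partial\mathcal B$. So it is nonnegative everywhere.
\end{proof}

\subsection{Positive interest rate}
\begin{proof}[Proof of Proposition \ref{bar} in Case P]
By Proposition \ref{Kq}, there is $c_0>0$ such that
\begin{equation}\label{margin}
K_q(\eta_{q'})\le-\Lambda(q')-2c_0(q'-q),\qquad 2\le q\le q'\le q_*+1.
\end{equation}
Let $q_+=2$ and $q_-=q_*+1$. For a small $\eps_0\in(0,1)$ and all real $\tau$, put
\[
U^\pm(\tau,\delta)=\delta^{q_\pm}\bigl(\delta^{\eps_0}+e^{-\eps_0(r+c_0)\tau}\bigr)^{(q_*-q_\pm)/\eps_0},\qquad\delta>0,
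\]
and $U^\pm=0$ for $\delta\le0$. These functions and their time shifts are sharp. Let
\[
\omega=\frac{\delta^{\eps_0}}{\delta^{\eps_0}+e^{-\eps_0(r+c_0)\tau}},\qquad
q=\frac{\delta U_\delta}{U}=q_*-(q_*-q_\pm)(1-\omega).
\]
Then $-U_\tau/U=(r+c_0)(q_*-q)$. Also $UU_{\delta\delta}/U_\delta^2=1-1/q+O(\eps_0)\ge\frac13$.

The second derivative of $u\mapsto\log(\omega e^u+1-\omega)$ lies between $0$ and $(1-\omega)e^{|u|}$. So for $t>0$,
\[
\Bigl|\log\frac{U(\tau,t\delta)}{t^q\,U(\tau,\delta)}\Bigr|\le\eps_0|q-q_*|\,(\log t)^2\max(t,1/t).
\]
For bounded $t$, both $t^q$ and $U(\tau,t\delta)/U(\tau,\delta)$ are $O(t^2)$. Their difference is therefore $O(\eps_0|q-q_*|(t-1)^2)$. Using (\ref{qstar}), we obtain for bounded $\eta\ge0$
\begin{equation}\label{HP}
\cH(\eta):=\frac{\cA^{\delta\eta/q}U}{U}=c_0(q_*-q)+\Lambda(q_*)+K_q(\eta)+O(\eps_0|q-q_*|).
\end{equation}
Choose $R_0$ with $K_2\ge1$ on $\{|\eta|_1\ge R_0\}$, and let $j=q_*\log(1+R_0)$. Fix $\eps_0$ so small that, for $|\eta|_1\le R_0$, the error in (\ref{HP}) is at most $\min(c_0|q-q_*|,\frac13)$.

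For $U^+$ we have $q\le q_*$, and (\ref{margin}) gives $\cH(\eta_*)\le0$. The feedback $\delta\eta_*/q$ is Lipschitz. It obeys the borrowing limit for large $y_*$, since $S(t)\ge\min(S,C_2/r)$. Moreover,
\[
U^+(\tau,\delta)\ge\delta^2e^{-(q_*-2)(r+c_0)\tau}.
\]
By (\ref{A2}), this gives (i) with $\tau_0=0$. It also gives (ii), with the barrier $U^+(\tau-M,\delta)$ for $M$ large.

For $U^-$ we have $q\ge q_*$. By (\ref{margin}), $\min K_q\ge-\Lambda(q_*)+2c_0(q-q_*)$. Hence $\cH\ge0$ for $|\eta|_1\le R_0$, and $\cH>\cH(0)$ for $|\eta|_1=R_0$. Convexity along rays gives (L2). We have $U^-\le\delta^{q_*}$, and so $U^-_\delta\le(q_*+1)(U^-)^{1-1/q_*}$. Thus the first two parts of (L1) hold with $\vartheta=2-2/q_*$. Since $U^-\le\delta^{q_*+1}e^{(r+c_0)\tau}$, the third part holds for $U^-(\tau-M,\delta)$ with $M$ large.
\end{proof}

\section{\textbf{Long-Horizon Solution}}
\subsection{Verification inequalities}
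\begin{prop}\label{up}
Let $U$ be an upper barrier from $\tau_1$, let $y_0\ge y_*$ and let $\lambda>0$. Suppose that $V\le\lambda U$ at $\tau=\tau_1$ and on the strip $\{|y-y_0|\le j+1,\ \tau\ge\tau_1\}$. Then $V\le\lambda U$ whenever $y\ge y_0$ and $\tau\ge\tau_1$.
\end{prop}
\begin{proof}
Use $\hat\theta$ without cuts until $D\le0$, or $y\le y_0$, or the time to go is $\tau_1$. This is admissible, because $y$ stays at least $y_0-j$. By It\^o's formula, the stopped process $e^{-\rho t}U(T-t,D_t)1_{D_t>0}$ is a supermartingale. If we stop with $D\le0$, there is no further loss. Otherwise, Proposition \ref{basic}(iv) lets us continue with a loss of at most $\lambda U+\eps$, for any $\eps>0$.
\end{proof}

For the opposite inequality we must allow for cuts and for arbitrarily large jumps. Given a lower barrier $U$ and a level $y_0$, let $\tilde U(\tau,\cdot)$ equal $U(\tau,\cdot)$ where $y\ge y_0-j$. For larger deficits, continue it by its tangent line in $\delta$. Then $\tilde U$ is convex and $\tilde U\le U$. We allow $y_0=-\infty$, in which case $\tilde U=U$.

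\begin{prop}\label{low}
For every $\lambda_0>0$ there is $A_2$, independent of the barrier, with the following property. Let $U$ be a lower barrier from $\tau_1$, and let $0<\lambda\le\lambda_0$ and $0<\eps\le1$. Suppose that $A_2(\lambda\tilde U)^{\vartheta-1}\le\eps$ on the feasible states, and that $(1+\eps)\lambda\tilde U\le V$ wherever $\tau=\tau_1$ or $y\le y_0$. Then every admissible strategy from a state $(T,\delta)$ with $T\ge\tau_1$ and $y>y_0$ satisfies
\begin{equation}\label{ver}
\mathcal J\ge\lambda U(T,\delta)+\lambda\,\E\int_0^\sigma e^{-\rho t}\cA^{\theta_t}\tilde U(T-t,D_t)\,dt .
\end{equation}
Here $\sigma$ is the first time at which $y\le y_0$ or $T-t=\tau_1$, and the integrand is nonnegative.
\end{prop}
\begin{proof}
Where $y>y_0$, we have $\cA^\theta\tilde U\ge0$. This is (L2) if $\delta>0$. If $\delta\le0$, it holds because $\tilde U\ge0$ vanishes there together with its derivatives.

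Let $\Upsilon(u)=\lambda u+A_2(\lambda u)^\vartheta$ and $G=\Upsilon(\tilde U)$. On the feasible states, $\lambda\le\Upsilon'(\tilde U)\le3\lambda$ and $G\le(1+\eps)\lambda\tilde U$. Where $y>y_0$, the convexity of $\Upsilon$ gives
\begin{align*}
\cA^\theta G&\ge\Upsilon'(U)\,\cA^\theta\tilde U+\rho\bigl(U\Upsilon'(U)-\Upsilon(U)\bigr)\\
&\ge\lambda\cA^\theta\tilde U+\rho(\vartheta-1)A_2(\lambda U)^\vartheta .
\end{align*}
By (\ref{A2}) and (L1),
\[
f(a)-aG_\delta\ge-G_\delta^2/(4\kappa)\ge-9\lambda^2A_1U^\vartheta/(4\kappa).
\]
Take $A_2=9A_1\lambda_0^{2-\vartheta}/(4\kappa\rho(\vartheta-1))$. Then $\cA^\theta G-aG_\delta+f(a)\ge\lambda\cA^\theta\tilde U$. Apply It\^o's formula up to $\sigma$. The localization can be removed because $G$ is bounded on the feasible states. At time $\sigma$ we have $G\le V$, so Proposition \ref{basic}(iii) gives (\ref{ver}).
\end{proof}

Regard $V$ as a function of $\tau$ and $y$. Let $\overline V(y)$ and $\underline V(y)$ be its upper and lower limits as $\tau\to\infty$. Both are nonincreasing.

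\begin{cor}\label{crude}
There are $A_0,c>0$ such that $V\le A_0U^+$ for $\tau\ge\tau_0$, and
\[
ce^{-y}\le\underline V(y)\le\overline V(y)\le A_0e^{-y},\qquad y\ge y_*.
\]
\end{cor}
\begin{proof}
The barrier $U^+$ is bounded away from zero where $\delta>0$ and $y\le y_*+j+1$. Since $V\le B$, Propositions \ref{bar}(i) and \ref{up} give $V\le A_0U^+$. For the lower bound, take any sharp lower barrier and apply Proposition \ref{low} with $y_0=-\infty$ and $\eps=1$. By (L1) and Proposition \ref{basic}(ii), its hypotheses hold for small $\lambda$. Then use sharpness.
\end{proof}

\subsection{The constant}
We use Wiener's Tauberian theorem in the following form \cite[Chapter II]{Ko}. Let $h\in L^\infty(\Real)$, and let $\mathsf k\in L^1(\Real)$ have a Fourier transform without real zeros. If $(h*\mathsf k)(y)\to C\int\mathsf k$ as $y\to+\infty$, then the same holds with any integrable kernel in place of $\mathsf k$.

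\begin{prop}\label{const}
As $y\to\infty$, both $e^y\overline V(y)$ and $e^y\underline V(y)$ tend to a constant $C_*\in(0,\infty)$. It does not depend on $\ell$, $F$ or $S$. In Case Z it does not depend on $L$ either.
\end{prop}
\begin{proof}
\emph{Step 1.} We show that $\overline V(y')\le\underline V(y)$ for $y'>y\ge y_*$. Take a nearly optimal strategy for a large horizon $T$ and coordinate $y$. We may switch it off when the deficit becomes nonpositive, so its investments are bounded. For a horizon $T'\gg T$ and coordinate $y'$, use the same controls on $[0,T]$ and then give up.

This is admissible. In Case Z, the distance to the safety level is larger than before at all times, and the borrowing limit is at least $LC_2(T'-T)$. In Case P, let $\delta'<\delta$ be the two initial deficits. The new fund exceeds the old one by at least $e^{rt}(\delta-\delta')/2$, while the safety levels differ by $O(e^{-r(T-t)})$.

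So $\overline V(y')$ is at most the value at $(T,y)$ plus $Be^{-\rho T}$, which proves the claim. The same argument compares two problems with different $\ell,F,S$, and in Case Z with different $L$. It therefore suffices to show that $e^y\overline V(y)$ converges.

\emph{Step 2.} Consider the strategy without cuts that invests $\alpha\xi$ in Case Z and $D_{t-}\eta_*/q_*$ in Case P. In Case P, it stops when the deficit becomes nonpositive. The increment $Z_t$ of the coordinate is then a L\'evy process, possibly sent to $+\infty$. It has a Brownian part and bounded negative jumps. The definitions of $J$ and $q_*$ give $\E e^{-\rho-Z_1}=1$.

Let $\tilde\E$ be the expectation with density $e^{-\rho-Z_1}$. Under it, $Z_1$ is integrable and has a density. Since relative entropy is nonnegative, $\tilde\E Z_1\le-\rho<0$.

Follow this strategy for one unit of time, giving up if the coordinate falls to $y_*$ or below. That happens with probability at most $Ce^{-2y}$, because $\sup_{t\le1}e^{-2Z_t}$ is integrable. Put $h(y)=e^y\overline V(y)1_{y\ge y_*}$, which is bounded by Corollary \ref{crude}. Proposition \ref{basic}(iv) and the reverse Fatou lemma give
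\[
h(y)\le\tilde\E\,h(y+Z_1)+Ce^{-y}.
\]

\emph{Step 3.} The bounded function $y\mapsto\tilde\E\int_{y+Z_1}^yh$ has derivative at most $Ce^{-y}$ almost everywhere. So it converges at $+\infty$. It equals $h*\mathsf k$, where
\[
\mathsf k(u)=\tilde\E\bigl[1_{0<u<-Z_1}-1_{-Z_1<u<0}\bigr].
\]
The Fourier transform of $\mathsf k$ is $(\tilde\E e^{-itZ_1}-1)/(it)$ for $t\ne0$, and $-\tilde\E Z_1$ for $t=0$. It never vanishes. By Wiener's theorem, there is $C_*$ such that $\eps^{-1}\int_y^{y+\eps}h\to C_*$ for every $\eps>0$. Since $e^{-y}h(y)$ is nonincreasing on $[y_*,\infty)$, it follows that $h(y)\to C_*$. Corollary \ref{crude} gives $C_*>0$.
\end{proof}

\subsection{The minimal loss}
\begin{thm}\label{main}
Assume (\ref{A1}) and (\ref{A2}), with $0<C_2<C_1$, $0<S<F$, $L>0$ and a constant $\nu>0$. Let $C_*$ be the constant of Proposition \ref{const}, and let $T\to\infty$.

(Z) Let $r=0$, $\delta_T\ge1/T$ and $(C_1-C_2)T-\delta_T\to\infty$. With $\alpha=(C_1-C_2)/(I+\nu)$ and $k=k(T,\delta_T)$ given by (\ref{k}),
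\[
V(T,\delta_T)\sim C_*\,\bP(k)^{\gamma}
\exp\Bigl\{-(I+\nu)T-k\sqrt{vT}-\frac{F-S}{\alpha}+\frac\chi6\,\frac{k\varphi(k)}{\bP(k)}\Bigr\}.
\]

(P) Let $0<r<\nu+\Lambda(2)$, $\delta_T\to0$ and $\liminf e^{rT}\delta_T>0$. With $q_*$ given by (\ref{qstar}),
\[
V(T,\delta_T)\sim C_*\,\delta_T^{\,q_*}.
\]
\end{thm}
\begin{proof}
Fix $\eps\in(0,1/10)$. Since $V$ is monotone in $y$, Proposition \ref{const} can be applied on a finite grid. We obtain $y_1\ge y_*$ such that, for every $y_2>y_1$ and all large $\tau$,
\begin{equation}\label{strip}
(1-\eps)C_*e^{-y}\le V\le(1+\eps)C_*e^{-y},\qquad y_1\le y\le y_2 .
\end{equation}

\emph{Upper bound.} Take $y_0=y_1+j+1$. By (\ref{strip}) and sharpness, $V\le(1+2\eps)C_*U^+$ on the strip $|y-y_0|\le j+1$ for $\tau\ge\tau_1$, if $\tau_1$ is large. Let $U$ be the barrier of Proposition \ref{bar}(ii) with $A=A_0/C_*$. By Corollary \ref{crude}, $V\le C_*U$ at $\tau_1$. Proposition \ref{up} now gives $V\le(1+2\eps)C_*U$ for $y\ge y_0$. So $\limsup V/U^0\le(1+2\eps)C_*$ along the family.

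\emph{Lower bound.} Let $A_2$ correspond to $\lambda_0=C_*$. The feasible deficits with $y\le y_0$ form an interval of length at most $C(1+y_0)$. So (L1) gives, for every lower barrier,
\[
\tilde U\le C(1+y_0)e^{-\vartheta y_0/2}
\]
on the feasible states. Choose $y_0>y_1$ so large that this bound implies both $\tilde U\le e^{-y_1}$ and $A_2(C_*\tilde U)^{\vartheta-1}\le\eps$. By (\ref{strip}) and monotonicity, we can then choose $\tau_1$ such that
\[
V\ge(1-\eps)C_*e^{-\max(y,y_1)},\qquad y\le y_0,\quad\tau\ge\tau_1.
\]
Finally, take a sharp lower barrier $U$ from $\tau_1$ with tolerance at most $\min(\eps,c(\tau_1)/(2C_*))$, where $c(\tau_1)$ comes from Proposition \ref{basic}(ii).

We have $\tilde U\le(1+\eps)e^{-\max(y,y_1)}$, and $2C_*\tilde U\le V$ at $\tau_1$. So the hypotheses of Proposition \ref{low} hold with $\lambda=(1-3\eps)C_*$. Hence $\liminf V/U^0\ge(1-3\eps)C_*$ along the family. Since $\eps$ is arbitrary, the theorem follows.
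\end{proof}

\subsection{The optimal investment}
\begin{thm}\label{turn}
Under the assumptions of Theorem \ref{main}, consider admissible strategies from $(T,\delta_T)$ whose loss is $(1+o(1))V(T,\delta_T)$. Fix $t_0>0$. In Case Z,
\[
\int_0^{t_0}\Bigl|\frac{\theta_t}{\alpha\bP(k)}-\xi\Bigr|^2dt\to0\quad\text{in probability}.
\]
In Case P, fix $N>1$, and let $\sigma_N$ be the minimum of $t_0$ and the first exit time of $D$ from $[\delta_T/N,N\delta_T]$. Then
\[
\E\int_0^{\sigma_N}\Bigl|\frac{\theta_t}{D_t}-\frac{\eta_*}{q_*}\Bigr|^2dt\to0 .
\]
\end{thm}
\begin{proof}
In Case Z, define $\sigma_N$ in the same way, using the interval $|D-\delta_T|\le N\alpha\bP(k)$. In either case, call \emph{the box} the set of states with $T-t_0\le\tau\le T$ and with deficit in the given interval. Put $\eta^\circ=\xi$ in Case Z and $\eta^\circ=\eta_*$ in Case P.

Fix $\eps$, and take $U$ and $\tilde U$ from the lower bound in the previous proof. Let $\cH(\eta)=\cA^{\eta U/U_\delta}\tilde U/U$. Uniformly on the box, as $T\to\infty$:
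\begin{itemize}
\item $y\to\infty$, and $U/U(T,\delta_T)$ is eventually bounded below by a positive constant independent of $\eps$;
\item $U/U_\delta\sim\alpha\bP(k)$ in Case Z, and $U/U_\delta\sim\delta/q_*$ in Case P;
\item $\cH(\eta^\circ)\to0$.
\end{itemize}
In Case P, these follow from $q\to q_*$ and (\ref{HP}). In Case Z, (\ref{z}) gives $z_s/z'=\tO(s^{-1/2})$ for $\zeta\le\log s$. Together with Lemma \ref{zlem}(a), this shows that $\Psi$ stays within $N+o(1)$ of its initial value on the box. The three facts then follow from the proof of sharpness, (\ref{der}) and Lemma \ref{exp}.

The Brownian term of $\cH$ is $\frac12(UU_{\delta\delta}/U_\delta^2)\,\eta^\top\Sigma\eta$, where the factor in parentheses is at least $\frac13$. The other terms are convex. By (L2), $\cH$ is nonnegative at the midpoint of $\eta$ and $\eta^\circ$. Hence
\[
\cH(\eta)\ge c|\eta-\eta^\circ|^2-\cH(\eta^\circ),
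\]
where $c>0$ depends only on $\Sigma$. By Theorem \ref{main}, $\mathcal J\sim C_*U(T,\delta_T)$. So (\ref{ver}) yields
\[
\limsup_{T\to\infty}\E\int_0^{\sigma_N}\bigl|\theta_tU_\delta/U-\eta^\circ\bigr|^2dt\le C\eps,
\]
with $C$ independent of $\eps$. Replace $U/U_\delta$ by its equivalent and let $\eps\downarrow0$. This proves convergence in mean up to time $\sigma_N$, in both cases.

It remains to remove $\sigma_N$ in Case Z. By (\ref{A2}) and (L1), $\E\int_0^{t_0}a_t^2dt\le C\mathcal J\le Ce^{-y}$, where $y$ is the initial coordinate. This is $o(\bP(k)^2)$. Indeed, $\bP(k)\ge\frac12$ if $k\le0$, while $y\ge JT-C\sqrt T$ and $\bP(k)\ge T^{-2}$ if $k\ge0$. Therefore
\[
\sup_{t\le\sigma_N}\Bigl|\frac{\delta_T-D_t}{\alpha\bP(k)}-Y_t\Bigr|\to0\quad\text{in probability}.
\]
So $\limsup_TP(\sigma_N<t_0)\le P(\sup_{t\le t_0}|Y_t|\ge N-1)$, and the right side tends to zero as $N\to\infty$.
\end{proof}

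\begin{rem}
In Case Z, the investment has two simple extremes. If $\delta_T/\sqrt T\to\infty$, then $\bP(k)\to1$. The retiree then holds $(C_1-C_2)\xi/(I+\nu)$, an amount proportional to the width of her range of consumption. If the deficit $\delta$ is fixed, then $\bP(k)/H(k)\sim k\sim\sqrt{\log T}$. She then holds asymptotically $\delta\sqrt{\log T/(vT)}\,\xi$, whatever the width.
\end{rem}

\section{\textbf{Comparison of the Scenarios}}
The initial funds that lie strictly between the safety level for fixed consumption and the target correspond to deficits $\delta_0e^{-rT}$ with $0<\delta_0<F-S$. For such a fund, let $\mathcal L^{\rm flex}_T=e^{\rho T}V(T,\delta_0e^{-rT})$. Let $\mathcal L^{\rm fix}_T$ be the same quantity when cuts are forbidden. Thus $\mathcal L^{\rm fix}_T$ is the least expected loss on the final annuity, while $\mathcal L^{\rm flex}_T$ also includes the cost of all cuts.

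\begin{cor}\label{gain}
Assume (\ref{A1}) and (\ref{A2}), and fix $\delta_0\in(0,F-S)$. For every $r\ge0$ and large $T$,
\[
\mathcal L^{\rm fix}_T\ge\exp\{-IT-C\sqrt T\}.
\]
For every $C_2\in(0,C_1)$, as $T\to\infty$,
\[
\mathcal L^{\rm flex}_T=
\begin{cases}
\exp\{-IT-(1+o(1))\sqrt{vT\log T}\},& r=0,\\[2pt]
(C_*+o(1))\,\delta_0^{q_*}e^{-\Lambda(q_*)T},& 0<r<\nu+\Lambda(2),\\[2pt]
O(e^{-\Lambda(2)T}),& r\ge\nu+\Lambda(2).
\end{cases}
\]
Hence $\mathcal L^{\rm flex}_T/\mathcal L^{\rm fix}_T$ tends to zero faster than any power of $T$, and exponentially fast if $r>0$.
\end{cor}
\begin{proof}
Without cuts, (\ref{budget}) gives $\E_QD_T\ge\delta_0$. Since $D_T\le b$, we get $Q(D_T\ge\delta_0/2)\ge\delta_0/(2b)$. By Chebyshev's inequality, $Q(Y_T<-C\sqrt T)\le\delta_0/(4b)$ for a suitable $C$. As $dP=e^{Y_T-IT}dQ$, the lower bound follows.

The first two lines follow from Theorem \ref{main}, using $k\sim\sqrt{\log T}$ and (\ref{qstar}). For the third, remove the deficit by a constant cut during the first year. This costs $O(e^{-2rT})$, and $2r-\rho\ge\Lambda(2)$. The last claim holds because $\Lambda>I$.
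\end{proof}

\begin{rem}
The last claim of the corollary holds for any age-dependent force of mortality bounded by a constant $\nu$. Indeed, the weight of a cut at time $t$, relative to the terminal loss, is then at most $e^{\rho(T-t)}$, and $\mathcal L^{\rm fix}_T$ does not depend on mortality.
\end{rem}

In a Brownian market, $\Lambda(q)=\beta^2q/(2q-2)$. So Case P is $0<r<\nu+\beta^2$, and $q_*$ is the larger root of $rq^2-(r+\rho+\beta^2/2)q+\rho=0$, as in \cite{Y}. Take the market of \cite{D}, with $r=0.03$ and $\beta=1/3$, and let $\nu=0.02$. Then $q_*\approx4.11$. The decay rate of the loss is at most $I\approx0.056$ with fixed consumption. It is $\Lambda(q_*)\approx0.073$ for every range of positive width.

\section{\textbf{Conclusions}}
For a retiree with a minimum guarantee and a range of consumption in a jump-diffusion market, we have found the long-horizon minimal loss and initial investment in two regimes. At zero interest, they are described by the price and the delta of a Bachelier put. At moderate positive rates and for small deficits, they follow a power law whose exponent is set by the market and by mortality. In both regimes the terminal loss function drops out, and the passage from fixed consumption to an arbitrarily narrow range changes the order of the minimal loss.

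The results are asymptotic, and we make no claim about their numerical accuracy at the fifteen-year horizon used in \cite{D}. The exact formulas need a constant force of mortality. Gompertz mortality, stochastic interest rates and a controlled annuitization time are not covered.

\section{\textbf{Appendix}}
\textbf{Proof of Lemma \ref{exp}.}
Let $x=-\delta/\alpha=z(s,\psi)$, and put $e_1=z''/z'$ and $e_2=z'''/z'$. By Lemma \ref{zlem}(a), there is $\epsilon=\tO(s^{-1/2})$, with $\epsilon\ge s^{-1/2}$, such that $|z^{(i+1)}|\le\epsilon^iz'$ for $i=1,2,3$ on the whole domain.

\emph{Step 1: a single jump.} For $|u|\le s^{1/8}$, define $\Theta(u)$ by
\[
z(s,\psi+\Theta(u))=x+z'(s,\psi)\,u .
\]
By Lemma \ref{zlem}(a) and (c), $\Theta$ is well defined, $\frac12\le\Theta'\le2$ and $|\Theta''''|\le C\epsilon^3$. Implicit differentiation gives
\[
\Theta(u)=u-\tfrac12e_1u^2+\bigl(\tfrac12e_1^2-\tfrac16e_2\bigr)u^3+O(\epsilon^3u^4).
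\]
When $x$ moves by $z'u$, the value of $U$ is multiplied by $e^{-\Theta(u)}$. For $u$ bounded from below, this factor equals
\begin{equation}\label{factor}
e^{-u}\Bigl[1+\tfrac12e_1u^2+\bigl(\tfrac16e_2-\tfrac12e_1^2\bigr)u^3+\tfrac18e_1^2u^4\Bigr]
+O\bigl(\epsilon^3\min(u^4,1)\bigr).
\end{equation}
For $u>s^{1/8}$, the true factor lies in $[0,\exp(-s^{1/8}/2)]$ by monotonicity. So (\ref{factor}) holds for those $u$ as well.

\emph{Step 2: the generator.} Take $u=\eta\cdot w$, with $\eta$ in a compact neighborhood of $\xi$ in $(0,\infty)^n$. Then $u$ is bounded from below. The remainder in (\ref{factor}) vanishes to third order at zero, so it contributes $O(\epsilon^3)$ to $\cG$. By (\ref{Uz}), $-U_\tau/U-\rho=I-vz_s/z'$. With $G_i(\eta)=\cG[(\eta\cdot w)^ie^{-\eta\cdot w}]$, we obtain
\begin{align*}
\cH(\eta)={}&I-\frac{vz_s}{z'}+K(\eta)+\tfrac12e_1G_2(\eta)\\
&+\bigl(\tfrac16e_2-\tfrac12e_1^2\bigr)G_3(\eta)+\tfrac18e_1^2G_4(\eta)+O(\epsilon^3).
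\end{align*}

\emph{Step 3: minimization.} The functions $K$ and $G_i$ are smooth near $\xi$. At $\xi$ we have $K=-I$, $\nabla K=0$, $G_2=v$, $G_3=m_3$ and $G_4=m_4$. Also $\frac12\nabla G_2=\mathbf g$, where $\mathbf g=\Gamma\xi-\frac12\mathbf m$. Note that $\hat\eta=\xi-e_1\Gamma^{-1}\mathbf g$. Expanding at $\xi$ and completing the square, we get
\begin{align*}
\cH(\eta)={}&-\frac{vz_s}{z'}+\frac v2e_1+\frac{m_3}6e_2
+e_1^2\Bigl(\frac{m_4}8-\frac{m_3}2-\frac12\mathbf g^\top\Gamma^{-1}\mathbf g\Bigr)\\
&+\tfrac12(\eta-\hat\eta)^\top\Gamma(\eta-\hat\eta)+O(\epsilon^3+|\eta-\hat\eta|^3).
\end{align*}
Since $\xi\cdot\mathbf m=m_3$, we have $\mathbf g^\top\Gamma^{-1}\mathbf g=v-m_3+\frac14\mathbf m^\top\Gamma^{-1}\mathbf m$. By (\ref{gamma}), the coefficient of $e_1^2$ is therefore $-v\gamma/2$, and the first line equals $-v\cE/z'$. On a sufficiently small ball $\mathcal B$, the quadratic form absorbs the term $O(|\eta-\hat\eta|^3)$. \hfill$\square$

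\end{document}
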